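# Local SGD with One or Two Rounds of Communication: An Exponential Gap under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $p$ machines that communicate only once, after $T$ stochastic gradient steps each, can obtain a linear speedup on a non-convex objective. We answer this for objectives with Lipschitz gradient and Hessian that satisfy the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. One-shot averaging attains the optimal error $O(1/(pT))$ once $T\ge \tilde O(p)\,e^{O(\kappa\log\kappa)}$, even when the minimizers form a non-convex set. Our main result is that an exponential horizon is unavoidable. For horizons up to $e^{\Omega(\kappa/\log\kappa)}$, no one-round protocol beats a single machine by more than a constant factor in the worst case. This holds for arbitrary local algorithms, shared randomness, unlimited messages and any merging rule. In contrast, two rounds give a linear speedup as soon as $T\ge\tilde O(p\cdot\mathrm{poly}(\kappa))$. The lower bound combines a fingerprinting argument with an embedding of depth-robust graphs into smooth PL functions.

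## 1 Introduction

We study $p$ machines that minimize a common objective $F:\mathbb R^d\to\mathbb R$, each using $T$ independent stochastic gradients. In local SGD, machine $j$ iterates
$$x^j_{t+1}=x^j_t-\eta\,\tilde g^j_t, \tag{1}$$
and the local models are occasionally replaced by their average. A method has a *linear speedup* if its error is $O(1/(pT))$, as for one machine with all $pT$ gradients.

Haddadpour, Kamani, Mahdavi and Cadambe [1] showed that $O((pT)^{1/3})$ rounds of communication give a linear speedup under the PL condition. They asked how far this number can be lowered, called for impossibility results, and argued for communicating more often early in training. They also recorded the extreme case as open: does *one-shot averaging*, with a single round at the end, give a linear speedup?

The positive answers known to us all require a unique minimizer [4, 5, 6]. In that case the machines approach the same point whether or not they communicate. Much of the appeal of the PL condition, however, is that it allows a curved continuum of minimizers, as in overparameterized models. Independent runs can then end at different solutions. This leaves the following question: *when the solution is not unique, can the work of machines that never communicated be combined?*

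We show that it can, but in the worst case only after exponentially many steps. One additional round removes the exponential. Table 1 summarizes the results.

**Table 1.** Rounds and horizon for a linear speedup. The last four rows assume a Lipschitz Hessian, constant noise parameters, and an initial gap of at most $\kappa$ in the units of Section 3.

| Result | Setting | Rounds | Horizon $T$ |
|---|---|---|---|
| [1] | PL | $O((pT)^{1/3})$ | polynomial |
| [4] | strongly convex | $O(\kappa p)$ | polynomial |
| [5, 6] | strongly convex, higher smoothness | 1 | polynomial |
| [4] | PL, unique minimizer, $C^2$ near it | 1 | $T\to\infty$ |
| **Theorem 1** | PL, one-shot averaging | 1 | $\tilde O(p)\,e^{O(\kappa\log\kappa)}$ suffices |
| **Theorem 1** | PL, plain averaging | $R$ | $\tilde O(p\,\mathrm{poly}(\kappa))\,e^{O(\kappa\log\kappa/R)}$ suffices |
| **Theorem 2** | PL, broadcast and average | 2 | $\tilde O(p\,\mathrm{poly}(\kappa))$ suffices |
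| **Theorem 3** | PL, **any protocol** | 1 | $e^{\Omega(\kappa/\log\kappa)}$ is **necessary** |

Our contributions are the following.

- We prove a non-asymptotic linear speedup for one-shot averaging under the PL condition, with no assumption on the set of minimizers. Extra averaging rounds placed at the start of training divide the exponent in the required horizon.
- We show that two rounds suffice at a polynomial horizon.
- We prove an exponential lower bound for all one-round protocols. The horizon needed with one round is therefore $\exp(\tilde\Theta(\kappa))$, and plain averaging is optimal up to logarithmic factors in the exponent.

## 2 Other Related Work

**Local SGD.** For strongly convex objectives, the number of rounds was reduced from $O(\sqrt{pT})$ [2] to $\tilde O(p)$ [3] and then $O(p)$ [4]. Lower bounds for local SGD appear in [7, 8], and lower bounds for arbitrary protocols in [9, 10]. These concern convex objectives and give polynomial trade-offs.

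**One-shot averaging.** Zhang et al. [11] observed that averaging once can fail on non-convex problems with several basins. The one-round lower bound of [12] relies on limited message length. Our hard objective has no stationary points other than global minimizers, and messages are unlimited.

**Non-isolated minimizers and model merging.** Dereich and Kassing [14] extend the central limit theorem for averaged SGD [13] to manifolds of minimizers. The local geometry of smooth PL functions is described in [15]. Our Lemma 3 is a finite-time, multi-machine version of this kind of local analysis. Empirically, networks trained independently from a common initialization often cannot be averaged, while networks forked after some shared training can [16, 17]. Our two-round schedule is essentially that practice; see also [18].

**Techniques.** The lower bound rests on a failure of reproducibility, a notion studied for convex optimization in [19]. We use fingerprinting [20, 21], which also underlies lower bounds on replicability [22]. We also use depth-robust graphs [23, 24] and Fourier features [25]. Encoding sequential structure in a smooth objective follows the chain constructions of [26].

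## 3 Local SGD with Early Synchronization

**Algorithm.** Let $T=3m$. We use a constant step size and average the last third of the iterates.

> **Algorithm 1.** All machines start at $x_0$ and run (1) for $T$ steps under one of two schedules.
>
> - **Average$(R,\tau)$:** after steps $\tau,2\tau,\dots,(R-1)\tau$, replace all models by their average.
> - **Fork:** after step $m$, replace all models by that of machine 1.
>
> A final round outputs $\hat x=\frac1{pm}\sum_{j=1}^p\sum_{t=2m}^{3m-1}x^j_t$.

The first schedule uses $R$ rounds and is one-shot averaging when $R=1$. The second uses two rounds.

**Assumptions.**

**Assumption 1 (Unbiased estimation).** A query at $x$ returns $\tilde g$ with $\mathbb E\tilde g=\nabla F(x)$. The randomness is independent across queries and machines.

**Assumption 2 (Noise).** $(\mathbb E\|\tilde g-\nabla F(x)\|^4)^{1/2}\le C\|\nabla F(x)\|^2+\sigma^2$.

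**Assumption 3 (Smoothness and PL).** The gradient is $L$-Lipschitz, and $\frac12\|\nabla F(x)\|^2\ge\mu(F(x)-F^*)$ for all $x$, where $F^*=\min F$.

**Assumption 4 (Lipschitz Hessian).** The Hessian is $Q$-Lipschitz in operator norm.

Relative to [1], we add Assumption 4 and bound a fourth moment instead of a second. These additions restrict the upper bounds and strengthen the lower bound.

Replacing $F$ by $(Q^2/L^3)(F(Lx/Q)-F^*)$ preserves $\kappa=L/\mu$. We therefore take
$$L=Q=1,\qquad \mu=1/\kappa\le1,\qquad F^*=0,\qquad F(x_0)\le\Delta .$$
We also take $C,\sigma\le1$, which a fixed mini-batch size achieves. Throughout, $K$ and $c$ denote large and small positive absolute constants whose values may change between occurrences.

## 4 Convergence Analysis

Set
$$S=2\kappa\log(T(1+\Delta)),\qquad \eta=S/m,\qquad S_0=\kappa\log(4\kappa^3(1+\Delta)).$$
All proofs are in the appendix.

**Theorem 1.** *Let Assumptions 1–4 hold, let $1\le R\le S_0$, and put $\tau=\lceil S_0/(R\eta)\rceil$. If $T\ge KS^4e^{2S_0/R}$, then* Average$(R,\tau)$ *satisfies*
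$$\mathbb EF(\hat x)\le\frac{18\kappa\sigma^2}{pT}+\frac{KS^{27}(1+\Delta)^4e^{4S_0/R}}{T^2}.$$

**Theorem 2.** *Let Assumptions 1–4 hold. If $T\ge KS^2$, then* Fork *satisfies*
$$\mathbb EF(\hat x)\le\frac{18\kappa\sigma^2}{pT}+\frac{KS^{15}}{T^2}.$$

In the original units the leading term is $18\sigma^2/(\mu pT)$. This order is optimal even with unlimited communication, as Gaussian mean estimation shows. We have not optimized the powers of $S$.

**Remark 1.** If the minimizer is unique, the proof of Theorem 2 does not need the broadcast, and its bound holds for one-shot averaging. The exponential in Theorem 1 is thus caused entirely by non-uniqueness.

### 4.1 Comparison with existing algorithms

The analysis in [1] bounds the difference between local gradients by the distance between local models. This produces an error of order $\tau/T^2$ for averaging period $\tau$. Under Assumption 4, the first-order part of that difference cancels in the average. Once the machines are near a common minimizer, the remaining error is $\tilde O(1/T^2)$ without further communication.

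What communication must achieve is agreement on that minimizer. While the loss is large, negative curvature can amplify differences between machines, by a total factor of at most $Ke^{S_0}$. Early averaging splits this factor into $R$ pieces, which supports the advice of [1, 11] to communicate early. A broadcast removes the factor altogether.

## 5 One-Round Protocols

One might hope to avoid the exponential by regularizing, by rounding with a shared seed, or by merging more cleverly. We rule out all such methods.

In a **one-round protocol**, the machines share a random seed, and each makes $T$ adaptive queries without communicating. Each machine then sends its entire transcript to a server. The server may make $T$ further adaptive queries, and outputs any point $\hat x$. Computation is unrestricted.

**Theorem 3.** *Let $\kappa\ge K$, $p\ge1$ and $C,\sigma\in(0,1]$, and suppose*
$$K(\kappa\log 2p)^3\le T\le C\exp(c\kappa/\log\kappa).$$
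*For every one-round protocol there are an objective and an oracle satisfying Assumptions 1–4, with $\Delta\le\kappa$ and $d\le e^{K\kappa}p^5$, such that with probability at least $0.9$,*
$$F(\hat x)\ge c\,\kappa\sigma^2/T .$$

By Theorem 2 with $p=1$, a single machine has error $O(\kappa\sigma^2/T)$ after polynomially many steps. So the other $p-1$ machines contribute at most a constant factor, even if $p$ is exponentially large in $T^{1/3}/\kappa$. Combining the three theorems gives the following.

**Corollary 1.** *Let $C=\sigma=1$, $\Delta=\kappa\ge K$ and $K\le p\le e^\kappa$. Let $T_R$ be the smallest horizon from which on some $R$-round protocol guarantees expected error at most $20\kappa/(pT)$. Then*
$$e^{c\kappa/\log\kappa}\le T_1\le e^{K\kappa\log\kappa},\qquad T_2\le\tilde O(\kappa^{14}p).$$

The proof of Theorem 3 has four parts.

1. **Fingerprints.** Near-minimizers must contain an estimate of a hidden vector $\theta$. Any accurate estimate is correlated with the noise of the machine that made it, so two machines' estimates always differ slightly.
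2. **Amplification.** The variables sit on the $n\asymp\kappa/\log\kappa$ nodes of an acyclic graph. Each is asked to be close to an expanding encoding of its parents. To keep $\kappa$ nearly linear in $n$, we let a constant fraction of these requirements fail. Depth-robustness ensures that a path of length $n/4$ survives, and the difference grows exponentially along it.
3. **A clock.** Such requirements would normally create spurious near-stationary points. One extra variable repeatedly releases and retightens them, which provides a descent direction everywhere.
4. **A local offset.** The last block of variables must match a hidden offset that can be measured only near the output. At most one machine has been there.

**Remark 2.** Independence of the samples is essential. If all machines run the first $m$ steps on the *same* samples, Fork needs no broadcast. Shared data can therefore replace a round, while a shared seed alone cannot.

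**Remark 3.** Theorem 3 needs $C>0$ in the noise model of [1], although $C$ may be exponentially small in $\kappa/\log\kappa$. We do not settle the case $C=0$.

## 6 Conclusion and Future Work

For PL objectives with Lipschitz Hessian, two rounds are necessary and sufficient for a linear speedup at polynomial horizons. One round suffices only at horizon $\exp(\tilde\Theta(\kappa))$, and plain averaging then achieves it.

Several questions remain. The two exponents differ by a factor of $\log^2\kappa$. The hard instance has exponential dimension, and it would be useful to know the threshold as a function of $d$. We also do not know whether the trade-off in Theorem 1 is tight for plain averaging when $R\ge2$.

---

# Appendix

**Notation.** We write $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. The $j$th derivative is $D^j$, measured in operator norm.

## A Proof of Theorems 1 and 2

The hypotheses of either theorem give $S\ge\kappa$, $\eta\le1/(12\kappa)$ and $\eta T=3S$. We use five standard facts.

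- **(F1)** $\|\nabla F\|^2\le2F$, so $\sqrt F$ is 1-Lipschitz.
- **(F2)** A gradient descent (GD) step multiplies $F$ by at most $e^{-\eta/\kappa}$.
- **(F3)** Every $x$ is within $\sqrt{2\kappa F(x)}$ of a minimizer [27].
- **(F4)** $\nabla^2F(z)\succeq-\lambda(z)I$, where $\lambda(z)=\min\{1,(2F(z))^{1/3}\}$. Indeed, if $-\lambda<0$ is an eigenvalue, a step of length $2\lambda$ along its eigenvector, with the right sign, lowers $F$ by at least $2\lambda^3/3$.
- **(F5)** If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+4\|Y\|_4^2$. This follows by expanding the fourth power.

In the first two lemmas, $x_t$ is a single SGD run from a deterministic point, and $t\le T$.

**Lemma 1.** *We have $\|F(x_t)\|_2\le e^{-\eta t/\kappa}F(x_0)+3\kappa\eta$ and $\|x_t-x_0\|_4\le KS\sqrt{1+F(x_0)}$.*

**Lemma 2.** *Let $z_t$ be GD from $z_0$, and put $\Lambda=\eta\sum_{i<t}\lambda(z_i)$.*

*(a) If $x_0=z_0$, then $\|x_t-z_t\|_4\le KSe^{\eta t}\sqrt{(1+F(z_0))/T}$.*

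*(b) In general, $\|x_t-z_t\|_4\le KS^2(1+F(z_0))\,e^\Lambda\,(\|x_0-z_0\|+S/\sqrt T)$.*

**Lemma 3.** *Let $x^*$ be a minimizer determined by the first $m$ steps of Algorithm 1. Suppose $\|x^j_m-x^*\|_4\le\varepsilon$ for all $j$, where $\varepsilon\ge S/\sqrt T$, and that no synchronization occurs after step $m$. Then*
$$\mathbb EF(\hat x)\le18\kappa\sigma^2/(pT)+KS^9\varepsilon^4 .$$

**Proof of Theorem 2.** Let $x^*$ be a minimizer nearest to $x^1_m$. By (F3) and Lemma 1,
$$\|x^1_m-x^*\|_4^2\le2\kappa(T^{-2}+3\kappa\eta)\le KS^3/T .$$
Now apply Lemma 3. ∎

**Proof of Theorem 1.** The hypothesis gives $S-S_0\ge\kappa\log T$ and $S_0\le R\tau\eta\le S_0+1$. In particular, $R\tau\le m$.

Let $y_k$ be the common model after step $k\tau$, for $0\le k<R$. Let $b_k$ be its distance from the result of $\tau$ GD steps started at $y_{k-1}$. By Lemma 2(a),
$$\|b_k\|_4\le\varepsilon_0\big(1+\|\sqrt{F(y_{k-1})}\|_4\big),\qquad \varepsilon_0=KSe^{S_0/R}/\sqrt T\le1/R .$$
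By (F1) and (F2),
$$\sqrt{F(y_k)}\le e^{-\tau\eta/(2\kappa)}\sqrt{F(y_{k-1})}+b_k .$$
Hence $1+\|\sqrt{F(y_k)}\|_4\le(1+\varepsilon_0)^k(1+\sqrt\Delta)$, and $b=\sum_{1\le k<R}b_k$ satisfies $\|b\|_4\le KR\varepsilon_0\sqrt{1+\Delta}$.

Let $z_t$ be GD from $y_{R-1}$. The same recursion gives $\sqrt{F(z_0)}\le\sqrt\Delta+b$ and $\sqrt{F(z_\tau)}\le\frac12\kappa^{-3/2}+b$. Condition on the first $(R-1)\tau$ steps and consider two cases.

*Case $b\le\frac12\kappa^{-3/2}$.* Then $F(z_{\tau+i})\le\kappa^{-3}e^{-\eta i/\kappa}$, so $\Lambda\le\tau\eta+K\le S_0/R+K$. The GD point corresponding to step $m$ has value at most $K/T$. Let $x^*$ be a minimizer nearest to it. By Lemma 2(b) and (F3), the conditional $L^4$ norm of $x^j_m-x^*$ is at most $KS^3(1+\Delta)e^{S_0/R}/\sqrt T$.

*Case $b>\frac12\kappa^{-3/2}$.* Let $x^*$ be a minimizer nearest to $y_{R-1}$. By Lemma 1 and (F3), the conditional norm is at most $KS(1+\sqrt\Delta+b)\le KS^{5/2}\sqrt{1+\Delta}\,b$.

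Since $R\le S$, Lemma 3 applies with $\varepsilon=KS^{9/2}(1+\Delta)e^{S_0/R}/\sqrt T$. ∎

## B Proof of Lemmas 1–3

Write $\xi_t=\tilde g_t-\nabla F(x_t)$.

### B.1 Proof of Lemma 1

Let $h=1-3\eta/(2\kappa)\ge1/2$. Smoothness and the PL condition give
$$0\le F(x_{t+1})\le hF(x_t)-\eta\langle\nabla F(x_t),\xi_t\rangle+\eta^2\|\xi_t\|^2 .$$
Put $f_t=\|F(x_t)\|_2$. By (F1) and Assumption 2, $\|\xi_t\|_4^2\le2f_t+1$. The inner product is conditionally centered and has second moment at most $f_t(4f_t+2)$. Therefore
$$f_{t+1}\le\sqrt{h^2f_t^2+\eta^2f_t(4f_t+2)}+\eta^2(2f_t+1)\le(h+6\eta^2)f_t+3\eta^2\le(1-\eta/\kappa)f_t+3\eta^2 .$$
This gives the first claim. It also gives $\|\tilde g_t\|_4\le K\sqrt{1+F(x_0)}$, and summing the steps gives the second claim. ∎

### B.2 Proof of Lemma 2

The difference $v_t=x_t-z_t$ satisfies $v_{t+1}=(I-\eta\bar H_t)v_t-\eta\xi_t$, where $\bar H_t$ is the mean Hessian on the segment from $z_t$ to $x_t$.

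(a) We have $\|I-\eta\bar H_t\|\le1+\eta$, and Lemma 1 gives $\|\xi_t\|_4^2\le K(1+F(z_0))$. Iterate (F5) and use $\eta^2T=9S^2/T$.

(b) Let $\vartheta$ be the first time at which $\|v_t\|>1/S$. For $t<\vartheta$, (F4) and Assumption 4 give $\|I-\eta\bar H_t\|\le1+\eta(\lambda(z_t)+1/S)$. For these $t$, the conditional $L^4$ norm of $\xi_t$ is at most $K\sqrt{1+F(z_0)}$. Applying (F5) to the stopped process yields
$$\|v_{t\wedge\vartheta}\|_4\le e^{\Lambda+3}\Big(\|v_0\|+KS\sqrt{(1+F(z_0))/T}\Big).$$
On the event $\{\vartheta\le t\}$, restart both runs at time $\vartheta$ and use Lemma 1 and (F1). The conditional $L^4$ norm of $v_t$ is at most
$$\|v_\vartheta\|+KS\big(\sqrt{1+F(z_0)}+\|v_\vartheta\|\big)\le KS^2\sqrt{1+F(z_0)}\,\|v_\vartheta\|,$$
because $\|v_\vartheta\|>1/S$. Thus $\|v_t\|_4\le KS^2\sqrt{1+F(z_0)}\,\|v_{t\wedge\vartheta}\|_4$, which proves the claim. ∎

### B.3 Proof of Lemma 3

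Let $H=\nabla^2F(x^*)$. Applying the PL inequality along eigenvectors shows that the spectrum of $H$ lies in $\{0\}\cup[1/\kappa,1]$. We first show that
$$F(x^*+v)\le v^\top Hv+\kappa\|v\|^4\quad\text{for all }v. \tag{2}$$
Split $v=v_0+v_1$ along the kernel and range of $H$. Then $\|\nabla F(x^*+v_0)\|\le\|v\|^2/2$, so the PL condition gives $F(x^*+v_0)\le\kappa\|v\|^4/8$. Taylor expansion along $v_1$ gives
$$F(x^*+v)\le\tfrac\kappa8\|v\|^4+\|v\|^2\|v_1\|+\tfrac12v^\top Hv .$$
Since $\|v\|^2\|v_1\|\le\frac\kappa2\|v\|^4+\frac12v^\top Hv$, inequality (2) follows.

Put $v^j_t=x^j_t-x^*$. Lemma 2(b) with $z_t\equiv x^*$ gives $\|v^j_t\|_4\le\bar\varepsilon:=KS^2\varepsilon$ for $m\le t\le T$. Hence also $\|\hat x-x^*\|_4\le\bar\varepsilon$. Moreover,
$$v^j_{t+1}=(I-\eta H)v^j_t-\eta(\xi^j_t+r^j_t),\qquad\|r^j_t\|\le\|v^j_t\|^2/2 .$$
Unrolling from step $m$ and averaging gives
$$H^{1/2}(\hat x-x^*)=I_0-\frac1{pm}\sum_{j=1}^p\sum_{t=m}^{3m-1}M_t(\xi^j_t+r^j_t).$$
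Here $I_0$ is the contribution of the $v^j_m$, and $\|I_0\|_2\le e^{-S/\kappa}\varepsilon\le\varepsilon/T^2$. Each $M_t$ is a partial sum of $\sum_{k\ge0}\eta H^{1/2}(I-\eta H)^k$, so $\|M_t\|\le\sqrt\kappa$.

The terms $M_t\xi^j_t$ are orthogonal in $L^2$, and $\mathbb E\|\xi^j_t\|^2\le\sigma^2+\bar\varepsilon^2$. Therefore
$$\mathbb E\|H^{1/2}(\hat x-x^*)\|^2\le3\Big(\frac{\varepsilon^2}{T^4}+\frac{6\kappa(\sigma^2+\bar\varepsilon^2)}{pT}+\kappa\bar\varepsilon^4\Big).$$
Combine this with (2), using $1/T\le\varepsilon^2$ and $\kappa\le S$. ∎

## C Proof of Theorem 3

Auxiliary symbols in Appendices C and D are independent of those in Appendices A and B.

### C.1 Ingredients

We use one combinatorial result [24, Theorem 4.1], which sharpens [23]. For each fixed $\varepsilon>0$ there are directed acyclic graphs on $n$ nodes, with in-degree $O(\log n)$, in which deleting any $n_1$ nodes leaves a path of length $n_2$ whenever $n_1+n_2\le(1-\varepsilon)n$.

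Let $n$ be a large multiple of 4, and reverse the edges of such a graph. We obtain a graph with out-degrees below $\ell=K\log n$, in which **deleting any $n/4$ nodes leaves a path on $n/4$ nodes**. Number its nodes $1,\dots,n$ in topological order and take two disjoint copies. Below, $k$ ranges over all $2n$ nodes.

The encodings on the nodes come from the following lemma.

**Lemma 4.** *There is an absolute constant $\epsilon\in(0,0.01]$ with the following property. Let $\mathcal B\subset\mathbb R^N$ be the closed ball of radius $\rho\ge1$ about $0$, and let $0<\vartheta\le\epsilon^2/2$. There is a smooth map $\Phi:\mathbb R^N\to\mathbb R^{N'}$, with $N'\le KN\rho^2/\vartheta^2$, such that for $v,v'\in\mathcal B$:*

*(a) $|\|\Phi(v)\|^2-1|\le\vartheta$, $\ |\langle\Phi(v),\Phi(v')\rangle|\le e^{-\|v-v'\|^2/2}+\vartheta$, and $\|D^j\Phi(v)\|\le K$ for $j\le3$.*

*(b) There is a Borel map $\Psi$, independent of $v$, that satisfies $\Psi(\Phi(v))=v$ and is 2-Lipschitz on the ball of radius $10\epsilon$ about $\Phi(v)$.*

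We also fix three smooth functions.

*Cutoff.* The map $\pi(y)=\chi(\|y\|)y$ is 1-Lipschitz and has $\|\pi\|\le3$. Here $0\le\chi\le1$, with $\chi=1$ on $[0,2]$ and $\chi=0$ on $[5,\infty)$.

*Penalty.* The function $\psi$ is convex, vanishes on $(-\infty,0]$, and has $\psi'=1$ on $[\epsilon^2,\infty)$. Thus $v-\epsilon^2\le\psi(v)\le v\psi'(v)$.

*Slack.* The function $r:\mathbb R\to[\epsilon^2,60]$ has period $8n$. It drops on $(0,1)$, rises slowly on $[1,6n]$, rises to 55 on $[6n,7n]$, and is constant on $[7n,8n]$. We choose it so that, with arguments taken modulo $8n$:

- **(r1)** $r\le2\epsilon^2$ on $[1,6n]$, and $r\ge50$ on $[-n,0]$.
- **(r2)** $r'\ge\epsilon^2/(10n)$ at every point outside $(0,1)$ where $r<50$.
- **(r3)** Its first three derivatives are bounded by $K$ on $(0,1)$ and by $K/n$ elsewhere.

### C.2 The objective

Draw $\theta\sim\mathcal N(0,I/d_0)$ in $\mathbb R^{d_0}$, where $d_0$ is fixed in D.4. Call $\theta$ *admissible* if $|\|\theta\|^2-1|\le\epsilon^2/2$.

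Node $k$ carries a block $y_k=(y_k^0,y_k^1)$ with $y_k^0\in\mathbb R^{d_0}$. Its *target* and *defect* are
$$m_k=\tfrac1{\sqrt2}\Big(\theta,\ \Phi_k\big(10\,(\pi(y_i))_{i\to k}\big)\Big),\qquad q_k=\|y_k\|^2-2\langle\pi(y_k),m_k\rangle+1 .$$
Here $\Phi_k$ comes from Lemma 4 with $\rho=30\sqrt n$ and $\vartheta=\epsilon^2/2$. If $k$ has no parents, we set $\Phi_k\equiv1$. This fixes the block dimensions recursively. For admissible $\theta$,
$$\big|q_k-\|y_k-m_k\|^2\big|\le\tfrac{\epsilon^2}2\ \text{ if }\|y_k\|\le2;\qquad q_k\ge0.9\ \text{ if }\|y_k\|\ge2;\qquad q_k<50\ \text{ if }\|y_k\|\le6. \tag{3}$$

If $k$ is node $i$ of copy $b\in\{0,1\}$, put $r_k(u)=r(u-i-4nb)$. Define
$$G(u,y)=\sum_kE_k,\qquad E_k=\psi(q_k-r_k(u)).$$

A point of $\mathbb R^d$ is $x=(s,z,w)$, where $s\in\mathbb R$, $z=(z_k)$ and $w\in\mathbb R^{d_1}$. With $\gamma=\epsilon^2/(1000n)$ and $\beta=\epsilon\sqrt{n/32}$, set
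$$a=\sqrt{1+\gamma^2s^2},\qquad u=\gamma^{-1}\operatorname{arsinh}(\gamma s),\qquad y=z/a,$$
$$g(s,z)=a\sqrt{G(u,y)+\beta^2}-2\beta\gamma s .$$
Note that $u'=1/a$, $|a'|\le\gamma$ and $|\gamma s|\le a$.

**Lemma 5.** *For admissible $\theta$, the following hold at every point.*

*(a) $\|D^2(g^2)\|\le K\ell$ and $\|D^3(g^2)\|\le K\ell$.*

*(b) $\|\nabla g\|\ge c/\sqrt n$.*

*(c) If $g\le\beta$, there is a path on $n/4$ nodes, all of which satisfy $\|y_k-m_k\|\le3\epsilon$.*

Next we define the local offset. Put $J=\epsilon^{-1}\sqrt{\log2p}$ and
$$\phi(x)=(\phi_k(x))_k,\qquad\phi_k(x)=\Phi'_k(J\pi(y_k)),$$
where $\Phi'_k$ comes from Lemma 4 with $\rho=3J$ and $\vartheta=\epsilon^2/(2p)$.

Let $d_1=\lceil K(\dim\phi+pT)\rceil$. Let $A$ be a $d_1\times\dim\phi$ matrix of independent $\mathcal N(0,1/d_1)$ entries, independent of $\theta$. Call $A$ *admissible* if $\|A\|\le2$, which has probability at least $0.99$. The objective is
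$$F=\frac\lambda2\big(ng^2+\|e\|^2\big),\qquad e=w-\delta\,\chi(\|w\|)A\phi,\qquad\lambda=\frac1{K_1\ell n},\qquad\delta=\frac{\sigma}{10\lambda\sqrt T},$$
where $K_1$ is a large absolute constant. The starting point is $x_0=0$.

### C.3 The oracle

The function $g$ depends on $\theta$ only through the $2n$ numbers $\iota_k=\langle z_k^0,\theta\rangle$. Write $g=\mathsf g(s,z,\iota)$, with $\mathsf g$ independent of $\theta$. Then
$$\nabla g=\nabla_{(s,z)}\mathsf g+\sum_k(\partial_{\iota_k}\mathsf g)\,\theta^{[k]},$$
where $\theta^{[k]}$ denotes $\theta$ placed in the coordinates of $z^0_k$.

For each query, draw fresh $\xi\sim\mathcal N(0,I/d_0)$ and $\zeta\sim\mathcal N(0,I/d_1)$. Let $\tilde\nabla g$ be the last display with $\theta^{[k]}$ replaced by $(\theta+\nu\xi)^{[k]}$, where $\nu=c\sqrt{C/n}$. The numbers $\iota_k$ stay exact. The oracle returns
$$\tilde g=\lambda\big(ng\,\tilde\nabla g+(De)^\top\tilde e\big),\qquad\tilde e=e+\delta\sqrt T\,\zeta .$$

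**Lemma 6.** *One can choose $n\asymp\kappa/\log\kappa$ so that $\lambda\asymp1/\kappa$, $\delta\le1$, and the following hold for all admissible $\theta$ and $A$: Assumptions 1–4 are satisfied, $F^*=0$, $F(0)\le\kappa$, and $\|e-w\|\le1/2$ everywhere.*

### C.4 The lower bound

We condition on the shared seed, so the protocol is deterministic. Probabilities are over $\theta$, $A$ and the oracle noise. The next lemma says that no two machines meet near a good point.

**Lemma 7.** *For a suitable $d_0\le e^{K\kappa}p^2$, with probability at least $0.99$, $\theta$ is admissible and the following holds. For every point $x$ with $g\le\beta$, there is a node $k$ with $\pi(y_k)=y_k$ such that at most one machine makes a query $x'$ with $\|\pi(y'_k)-y_k\|\le2\epsilon$.*

Let $x_1,\dots,x_N$ be all queries, including the server's, so that $N\le(p+1)T$. Put $\hat\phi=\phi(\hat x)$ and
$$\Sigma=\Big(I+\frac1T\sum_{i}\phi(x_i)\phi(x_i)^\top\Big)^{-1}.$$

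**Lemma 8.** *The probability that both $\hat\phi^\top\Sigma\hat\phi\ge1/6$ and $\|\hat w-\delta A\hat\phi\|^2<\delta^2/20$ hold is at most $0.01$.*

**Proof of Theorem 3.** With probability at least $0.97$, the matrix $A$ is admissible, the event of Lemma 7 holds, and the event of Lemma 8 fails. We show that then $F(\hat x)\ge\lambda\delta^2/40$.

If $g>\beta$ at $\hat x$, this holds because $n\beta^2\ge1\ge\delta^2$. If $\|\hat w\|>2$, it holds because $\|e\|\ge1$.

Otherwise, take the node $k$ given by Lemma 7 for $\hat x$. Let $f$ be $\hat\phi$ with all blocks except the $k$th set to zero. Only the server and one machine make queries with $\|\pi(y'_k)-\hat y_k\|\le2\epsilon$, so there are at most $2T$ such queries. Each of them has $|\langle\phi(x_i),f\rangle|\le1.01$. By Lemma 4(a), every other query has
$$|\langle\phi(x_i),f\rangle|\le(2p)^{-2}+\epsilon^2/(2p)\le1/p .$$
Thus $f^\top\Sigma^{-1}f\le1.01+2(1.01)^2+(p+1)/p^2\le5.1$. By Cauchy–Schwarz,
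$$\hat\phi^\top\Sigma\hat\phi\ge\frac{\langle\hat\phi,f\rangle^2}{f^\top\Sigma^{-1}f}\ge\frac16 .$$
Since $\chi(\|\hat w\|)=1$ and the event of Lemma 8 fails, we get $\|e\|^2\ge\delta^2/20$, as required.

Finally, $\lambda\delta^2/40=\sigma^2/(4000\lambda T)\ge c\kappa\sigma^2/T$. Averaging over the seed and over $(\theta,A)$ gives a fixed admissible pair for which this error occurs with probability at least $0.9$.

For the dimension, each node multiplies the largest block dimension by at most $Kn^2$. Hence $\dim z\le2n\,d_0(Kn^2)^n$ and $\dim\phi\le KJ^2p^2\dim z$, which gives $d\le e^{K\kappa}p^5$. ∎

## D Proof of Lemmas 4–8

### D.1 Proof of Lemma 4

Let $M=\lceil4\rho^2\rceil$. Let $\omega\in\mathbb R^N$ have independent coordinates, each a sum of $M$ random signs divided by $\sqrt M$. Regard $\Phi_0(v)=e^{\mathrm i\langle\omega,v\rangle}$ as an element of the finite-dimensional real Hilbert space $L^2(\omega;\mathbb C)$. It has unit norm, and on $\mathcal B$,
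$$\langle\Phi_0(v),\Phi_0(v')\rangle=\prod_i\cos^M\Big(\frac{v_i-v_i'}{\sqrt M}\Big)\in\big[0,e^{-\|v-v'\|^2/2}\big].$$
Also $\|D^j\Phi_0(v)[h,\dots,h]\|^2=\mathbb E\langle\omega,h\rangle^{2j}$. So $D\Phi_0$ is an isometry, and Khintchine's inequality bounds the derivatives of order at most 4 by $K$.

We now reduce the dimension. Let $\mathcal U$ consist of the vectors $\Phi_0(v)\pm\Phi_0(v')$ and $D^j\Phi_0(v)[h,\dots,h]$, for $v,v'\in\mathcal B$, $\|h\|\le1$ and $1\le j\le3$. This is a bounded union of five $K$-Lipschitz images of subsets of a ball of radius $2\rho$ in $\mathbb R^{2N}$. By the Sudakov–Fernique inequality,
$$\mathsf w:=\mathbb E\sup_{f\in\mathcal U}|\langle Z,f\rangle|\le K\rho\sqrt N,$$
where $Z$ is a standard Gaussian vector.

The matrix deviation inequality [28, Theorem 9.1.1] states that a matrix $P$ with $N'$ rows and independent $\mathcal N(0,1/N')$ entries satisfies $\mathbb E\sup_{f\in\mathcal U}|\|Pf\|-\|f\||\le K\mathsf w/\sqrt{N'}$. For $N'$ of the stated size, some $P$ therefore changes all these norms by at most $\vartheta/10$. Put $\Phi=P\Phi_0$. Part (a) follows by polarization, and the singular values of $D\Phi$ lie in $[0.99,1.01]$ on $\mathcal B$.

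For (b), let $\Psi(h)$ be a Borel choice of minimizer of $\frac12\|h-\Phi(\cdot)\|^2$ over $\mathcal B$. Suppose $\|h-\Phi(v)\|\le10\epsilon$. Any minimizer $v'$ has $\|\Phi(v')-\Phi(v)\|\le20\epsilon$, so (a) gives $\|v'-v\|\le30\epsilon$.

On the convex set of points of $\mathcal B$ within $30\epsilon$ of $v$, the Hessian of the minimized function is at least $(0.98-K\epsilon)I$. This is at least $0.6I$ if $\epsilon$ is small enough. Replacing $h$ by $h'$ changes the gradient by at most $1.01\|h-h'\|$. So the minimizer is unique and 2-Lipschitz in $h$. ∎

### D.2 Proof of Lemma 5

**(a)** View $E_k-\|y_k\|^2$ as a function of $r_k$, $y_k$ and the parent blocks. It is bounded by $K$, together with its first three derivatives. For $\|y_k\|>8$ it equals a constant minus $r_k$. Hence $\tilde G=G-\|y\|^2$ is locally independent of every block of norm greater than 8.

Take a unit direction $h$ in the variables $(u,y)$, and put $\alpha_k^2=\|h_k\|^2+\sum_{i\to k}\|h_i\|^2$. Then $\alpha_k\le1$, and the out-degree bound gives $\sum_k\alpha_k^2\le\ell$. Let $\varsigma_k=\max_{1\le j\le3}|r_k^{(j)}(u)|$. By (r3), $\sum_k\varsigma_k\le K$. The $j$th derivative of the $k$th term of $\tilde G$ along $h$ is at most $K(\alpha_k^j+\varsigma_k)$. Summing over $k$,
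$$|\tilde G|\le Kn,\qquad\|D\tilde G\|\le K\sqrt{n\ell},\qquad\|D^2\tilde G\|,\ \|D^3\tilde G\|\le K\ell .$$

Restrict the map $(s,z)\mapsto(u,y)$ to the blocks of norm at most 8, whose total norm is at most $1/\gamma$. Since $|(1/a)^{(j)}|\le K\gamma^ja^{-j-1}$, the restricted map satisfies
$$\|D^j(u,y)\|\le K\gamma^{j-1}a^{-j},\qquad j=1,2,3. \tag{4}$$
As a function of $(s,z)$, the first three derivatives of $\tilde G$ are therefore at most $K\sqrt{n\ell}/a$, $K\ell/a^2$ and $K\ell/a^3$.

Put $W=a\sqrt{G+\beta^2}$, so that
$$W^2=\|z\|^2+(1+\gamma^2s^2)(\tilde G+\beta^2).$$
The product rule gives $\|D^2(W^2)\|,\|D^3(W^2)\|\le K\ell$. Since $W^2$ is nonnegative with bounded Hessian, $\|DW\|\le K\sqrt\ell$. Differentiating $W\cdot W$ then gives
$$W\|D^2W\|\le K\ell,\qquad W\|D^3W\|\le K(\ell+\ell^{3/2}/W)\le K\ell,$$
where we used $W\ge\beta$. Finally,
$$g^2=W^2-4\beta\gamma sW+4\beta^2\gamma^2s^2,$$
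with $|\beta\gamma s|\le W$ and $\beta\gamma\le1$. This proves (a).

**(b)** Put $Y=\sqrt{G+\beta^2}$, so that $\nabla_zg=\nabla_yG/(2Y)$. Write $\psi_k'=\psi'(q_k-r_k)$.

Suppose first that $\|y\|>16\sqrt n$. The blocks of norm greater than 8 carry at least half of $\|y\|^2$, and each has $\nabla_{y_k}G=2y_k$. Since $Y\le K\|y\|$, we get $\|\nabla_zg\|\ge c$.

Now suppose that $\|y\|\le16\sqrt n$. We claim that
$$\partial_uG+2\gamma G\le K\|\nabla_yG\|. \tag{5}$$
There are three kinds of node.

1. *Nodes with $\|y_k\|>6$.* The map $\pi$ vanishes near $y_k$, so $\nabla_{y_k}G=2\psi_k'y_k$. Also $E_k\le(\|y_k\|^2+1)\psi'_k$.

2. *Nodes with $\|y_k\|\le6$ whose slack has argument in $(0,1)$.* By (r1), each child $k'$ has $r_{k'}\ge50$. If $\|y_{k'}\|\le6$, then $\psi'_{k'}=0$ by (3). Otherwise $\pi(y_{k'})=0$. In both cases the child contributes nothing to $\nabla_{y_k}G$, so
$$\nabla_{y_k}G=2\psi_k'\big(y_k-D\pi(y_k)^\top m_k\big).$$
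If $\psi_k'>0$, then $q_k\ge\epsilon^2$. The vector in parentheses then has norm at least $\epsilon/2$, by (3) when $\|y_k\|\le2$ and by $\|D\pi\|\le1$ otherwise. Also $E_k\le50\psi'_k$.

3. *All other nodes.* If $\psi_k'>0$, then $r_k<q_k<50$. So (r2) gives
$$\partial_uE_k+2\gamma E_k\le\psi'_k\big(-\epsilon^2/(10n)+100\gamma\big)=0 .$$

Nodes of the first two kinds satisfy $\psi_k'\le K\|\nabla_{y_k}G\|$ and $E_k\le K(1+\|y_k\|)\|\nabla_{y_k}G\|$. Their total contribution to the left side of (5) is thus at most
$$K\Big(\sum_k|r_k'|+\gamma\sqrt n\Big)\|\nabla_yG\|\le K\|\nabla_yG\|.$$
This proves (5).

Differentiate $g$ along the curve $s\mapsto(s,a(s)y)$ with $y$ fixed. The curve has speed at most 2. By (5), the derivative is
$$a'Y+\frac{\partial_uG}{2Y}-2\beta\gamma\ \le\ \gamma\Big(Y-\frac GY\Big)-2\beta\gamma+K\|\nabla_zg\|\ \le\ -\beta\gamma+K\|\nabla g\|,$$
since $Y-G/Y=\beta^2/Y\le\beta$. The derivative is also at least $-2\|\nabla g\|$. Hence $\|\nabla g\|\ge c\beta\gamma\ge c/\sqrt n$.

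**(c)** If $g\le\beta$, then $aY\le3\beta a$, so $G\le8\beta^2=\epsilon^2n/4$. By (r1), all slacks of copy 0 are at most $2\epsilon^2$ when $u\in[n+1,6n+1]$. The same holds for copy 1 when $u\in[5n+1,10n+1]$. These two intervals cover a period, so one copy always has this property.

In that copy, a node with $q_k>4\epsilon^2$ has $E_k>\epsilon^2$, so there are at most $n/4$ such nodes. Deleting them leaves a path on $n/4$ nodes. By (3), each node of this path has $\|y_k-m_k\|\le3\epsilon$. ∎

### D.3 Proof of Lemma 6

We will choose $n$ with $\lambda\asymp1/\kappa$, so that $\delta\le K\kappa/\sqrt T$. By Lemma 4(a) and (4), the map $e-w$ and its first three derivatives are bounded by $K\delta(\sqrt n+J^3)$. The lower bound on $T$ makes this at most $1/2$, and also gives $\delta\le1$.

*Smoothness.* We have $e=w$ when $\|w\|\ge5$, and $\|e\|\le6$ otherwise. So $\|e\|^2$ has second and third derivatives bounded by $K$. Together with Lemma 5(a), a large enough $K_1$ gives $L,Q\le1$.

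*PL condition.* The $w$-component of the gradient shows that $\|\nabla F\|\ge\lambda\|e\|/2$. The $(s,z)$-component then gives
$$\lambda n|g|\,\|\nabla g\|\le\|\nabla F\|+\lambda\|e\|/2\le2\|\nabla F\|.$$
By Lemma 5(b),
$$\lambda\sqrt n\,|g|+\lambda\|e\|\le K\|\nabla F\|. \tag{6}$$
Thus $\frac12\|\nabla F\|^2\ge c_1\lambda F$ for an absolute constant $c_1$. Let $n$ be the largest multiple of 4 with $c_1\lambda\ge1/\kappa$. Then $n\asymp\kappa/\log\kappa$ and $\lambda\asymp1/\kappa$.

*Values.* By Lemma 5(b), the normalized gradient flow of $g$ or of $-g$ reaches a zero of $g$. Taking $w=\delta A\phi$ there gives $F=0$. At the origin $g^2\le Kn$, so $F(0)\le Kn/\ell\le\kappa$ for large $\kappa$.

*Noise.* The oracle is unbiased. We have
$$|\partial_{\iota_k}\mathsf g|=\frac{\psi_k'\,\chi(\|y_k\|)}{\sqrt2\,Y}\le\frac1\beta,$$
so $\sum_k(\partial_{\iota_k}\mathsf g)^2\le K$. By (6) and $\|De\|\le3/2$,
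$$\|\tilde g-\nabla F\|\le K\sqrt n\,\nu\,\|\nabla F\|\,\|\xi\|+0.15\,\sigma\|\zeta\| .$$
Both $\xi$ and $\zeta$ have $L^4$ norm at most $3^{1/4}$. Assumption 2 follows if the constant in $\nu$ is small enough. ∎

### D.4 Proof of Lemma 7

**Step 1: Decoding along a path.** For an edge $i\to k$ and a block $v=(v^0,v^1)$ at node $k$, let $\Psi_{ik}(v)$ be the $i$th block of $\Psi_k(\sqrt2\,v^1)/10$.

Given a query $x'$ and a path on $n/4$ nodes ending at $k$, apply these maps backward along the path, starting from $\pi(y_k')$. Let $h\in\mathbb R^{d_0}$ be $\sqrt2$ times the first component of the result, replaced by 0 if its norm exceeds 2. We call $h$ a *decoded vector* of the machine that made the query. It depends only on the query and the path, so each machine has at most $2^{n+1}T$ decoded vectors.

Let $\theta$ be admissible, let $x$ satisfy $g\le\beta$, and take the path from Lemma 5(c). Its nodes satisfy $\pi(y_k)=y_k$. For each of its edges $i\to k$, Lemma 4(b) shows that $\Psi_{ik}(m_k)=y_i$ and that $\Psi_{ik}$ is $0.3$-Lipschitz within distance $5\epsilon$ of $m_k$. So $\Psi_{ik}$ maps the $2\epsilon$-ball about $y_k$ into the $2\epsilon$-ball about $y_i$, contracting distances by a factor of $0.3$.

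Suppose two queries both satisfy $\|\pi(y'_k)-y_k\|\le2\epsilon$ at the last node $k$ of this path. Then their decoded vectors $h,h'$ satisfy
$$\|h-\theta\|\le0.1,\qquad\|h-h'\|\le3^{-n/4}. \tag{7}$$
It remains to show that, with high probability, (7) fails for every pair of decoded vectors from different machines.

**Step 2: Fingerprints.** Condition on $A$ and on all $\zeta$. Let $\xi_{j,1},\dots,\xi_{j,T}$ be the noise vectors of machine $j$, and define
$$Z_{j,t}=\theta+\nu\xi_{j,t},\qquad\alpha=\frac\nu{\sqrt T},\qquad\bar\xi_j=\frac1{\sqrt T}\sum_t\xi_{j,t},\qquad\Gamma_j=\bar\xi_j-\alpha\theta .$$
The vector $\Gamma_j$ is uncorrelated with every $Z_{j,t}$. These vectors are jointly Gaussian, so $\Gamma_j$ is independent of $(Z_{j,t})_t$.

The transcript of machine $j$ is a function of $(Z_{j,t})_t$ and of $2nT$ adaptively chosen inner products with $\theta$. We have $\frac1T\sum_tZ_{j,t}=(1+\alpha^2)\theta+\alpha\Gamma_j$. Given $(Z_{j,t})_t$, these inner products are therefore equivalent to inner products with $\Gamma_j$.

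Treat a decoded vector $h$ of machine $j$ as one more measurement direction. After Gram–Schmidt orthonormalization, adaptive measurements of an isotropic Gaussian are independent Gaussians. Hence
$$\mathbb E\langle h,\Gamma_j\rangle^2\le4(2nT+1)(1+\alpha^2)/d_0 .$$
A decoded vector $h'$ of another machine is independent of $\bar\xi_j$, because the machines do not communicate. So $\mathbb E\langle h',\bar\xi_j\rangle^2\le4/d_0$.

Take $d_0=\lceil Kn2^np^2T^2/\alpha^2\rceil$, which is at most $e^{K\kappa}p^2$. By Chebyshev's inequality and a union bound, the following hold together with probability at least $0.99$:

- $\theta$ is admissible;
- $\|\bar\xi_j\|\le2$ for all $j$;
- all the inner products $\langle h,\Gamma_j\rangle$ and $\langle h',\bar\xi_j\rangle$ above are at most $\alpha/10$ in absolute value.

On this event, $\|h-\theta\|\le0.1$ implies $\langle h,\theta\rangle\ge0.8$, and so
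$$2\|h-h'\|\ge\langle h-h',\bar\xi_j\rangle=\alpha\langle h,\theta\rangle+\langle h,\Gamma_j\rangle-\langle h',\bar\xi_j\rangle\ge0.6\,\alpha .$$
Finally, $\alpha^2=c^2C/(nT)$ and $n\asymp\kappa/\log\kappa$. The upper bound on $T$, with a small enough constant in its exponent, therefore gives $0.3\alpha>3^{-n/4}$. So (7) fails. ∎

### D.5 Proof of Lemma 8

Condition on $\theta$ and on all $\xi$. For the $i$th query put
$$o_i=\chi(\|w_i\|)A\phi(x_i)-\sqrt T\zeta_i,$$
so that $\tilde e_i=w_i-\delta o_i$. The vector $(De)^\top\tilde e_i$ is the gradient at $x_i$ of
$$x\mapsto\langle w,\tilde e_i\rangle-\delta\,\chi(\|w\|)\,\langle\phi(x),A^\top\tilde e_i\rangle .$$
So the oracle's answer is determined by $o_i$ and $A^\top\tilde e_i$.

Reveal these two vectors for each query in turn, machine by machine, with the server last. Each revealed vector is a linear function of the Gaussian family $(A,\zeta_1,\dots,\zeta_N)$, with coefficients determined by what was revealed before. By induction, the posterior is the Gaussian law that would result if these coefficients had been fixed in advance.

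Let $V=\mathrm{span}\{\tilde e_i\}$, which has dimension at most $N\le d_1/2$. Express the rows of $A$ in an orthonormal basis of $\mathbb R^{d_1}$ adapted to $V$. The rows belonging to $V^\perp$ are observed only through the $o_i$, with independent noise of variance $T/d_1$. Under the posterior they are independent, each with covariance
$$\frac1{d_1}\Big(I+\frac1T\sum_i\chi(\|w_i\|)^2\phi(x_i)\phi(x_i)^\top\Big)^{-1}\succeq\frac\Sigma{d_1}.$$

The revealed data determine $\hat x$ and $\Sigma$. If $\hat\phi^\top\Sigma\hat\phi\ge1/6$, then at least $d_1/2$ coordinates of $\hat w/\delta-A\hat\phi$ are independent Gaussians with variance at least $1/(6d_1)$. Whatever their means, the sum of their squares stochastically dominates a chi-square variable with $\lceil d_1/2\rceil$ degrees of freedom, divided by $6d_1$. Since $d_1$ is large, this exceeds $1/20$ with probability at least $0.99$. ∎
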